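\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Nonsmooth Binary Optimization Reaches the Algorithmic Threshold on Every Incoherent Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\min_{x\in\{-1,1\}^n}f(Ax-b)$ for a separable Lipschitz loss $f$. Sharp algorithmic guarantees for this problem are known when $A$ is Gaussian. We show that the randomness of $A$ is not needed. On every deterministic incoherent matrix, a rounding algorithm using a bounded number of multiplications by $A$ and $A\tp$ attains the value of a scalar control problem, which depends on $A$ only through its shape and singular values. The coherence may tend to zero arbitrarily slowly. For every spectrum we prove a matching lower bound for Gaussian random walk algorithms. For the Marchenko--Pastur spectrum, an even loss and $b=0$, the algorithm attains the threshold of Huang, Sellke and Sun, which no Lipschitz algorithm passes on Gaussian matrices. As applications, random square $\ell_1$ regression is solved asymptotically within a factor $1.09$, and every Hadamard matrix can be switched to have excess at least $(0.9309-o(1))n^{3/2}$.
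\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the problem
\begin{equation}\label{eq:ori}
\min_{x\in\{-1,1\}^n} f(Ax-b),\qquad f(z)=\sum_{i=1}^r\ell(z_i),
\end{equation}
where $A\in\R^{r\times n}$, $b\in\R^r$, and $\ell:\R\to\R$ is Lipschitz with constant $L_\ell$. The loss need not be smooth or convex, and $r$ is proportional to $n$. Three instances will guide us.

\textbf{Absolute value regression.} The choice $\ell(z)=|z|$ gives $\min_x\|Ax-b\|_1$. With Gaussian data, this is the first test problem of Xiao, Qian and Pan \cite{XQP}.

\textbf{Structured sensing.} In signal processing, $A$ is often a subsampled Hadamard or cosine transform, or a sparse matrix. Such matrices are deterministic, and their spectra may be far from that of a Gaussian matrix.

\textbf{Switching problems.} For $\ell(z)=-|z|$ and $b=0$, problem \eqref{eq:ori} asks for sign changes of the rows and columns of $A$ that maximize the sum of the entries. For a Hadamard matrix this sum is called the excess.

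In each case we ask which objective value a fast algorithm can be guaranteed to reach.

\subsection{Related Work}
Penalty and splitting methods \cite{Yuan,Wu,Qian} replace the binary constraint by a continuous one. The algorithm DCRA of \cite{XQP} extends the factorized rank-one penalty of \cite{Qian} to nonsmooth losses. Its bound on the optimality gap contains the term $\rho n$, where $\rho$ is the final penalty parameter, so it does not identify the value that the method reaches.

Sharp answers have come from spin glass theory, beginning with the incremental algorithms of Subag \cite{Subag} and Montanari \cite{Montanari}. The closest work is that of Huang, Sellke and Sun \cite{HSS}. For Gaussian $A$, they characterize by stochastic control the empirical laws of $Ax$ attainable by algorithms with dimension-free Lipschitz dependence on the input. See \cite{MZ} for spherical constraints. Their algorithm uses approximate message passing (AMP).

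Marinari, Parisi and Ritort \cite{MPR} proposed to study deterministic matrices through randomly rotated matrices with the same spectrum. AMP is known to be universal in this sense for matrices that are randomized by signs or signed permutations, and whose powers have off-diagonal entries of size $n^{-1/2+o(1)}$ \cite{DLS,WZF}. That condition excludes very sparse matrices and block matrices with small blocks. These results also do not determine the attainable value of \eqref{eq:ori} for a general spectrum. For Max-Cut on regular graphs of large degree and girth, see \cite{AMS}.

Several of our tools have precedents. Rounding by Gaussian walks goes back to \cite{Bansal,LM}. Jekel, Sandhu and Shi \cite{JSS} use such a walk for the Sherrington--Kirkpatrick model, with free probability estimates that are uniform over diagonal matrices. Our inner recursion is a linear relative of orthogonal AMP \cite{MaPing}. Lemma~\ref{lem:words} is in the spirit of asymptotic liberation \cite{AF} and intrinsic freeness \cite{BBvH}, but our diagonal matrices are generated adaptively from $A$. The lower bound uses the standard decomposition of a free product by first letters \cite{VDN}. The explicit examples use a Krivine diffusion of Eldan and Naor \cite{EN}.

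\subsection{Contributions}
First, we prove a dimension-free rounding theorem for a factorized lift (Theorem~\ref{thm:round}). Suppose that $K$ and $KK\tp$ have small off-diagonal entries. Then a random walk can stay in the range of $K$ while each coordinate $a$ follows its own prescribed martingale. The volatility of that martingale has second moment $(KK\tp)_{aa}$ and standard deviation $|K_{aa}|$.

Second, for every singular value distribution we derive a control problem with value $\V$, and we attain $\V$ on every incoherent matrix with that spectrum (Theorem~\ref{thm:main}). No Gaussian walk does better on a randomly rotated matrix (Theorem~\ref{thm:lower}). Hence $\V$ is the exact worst-case value for this class of algorithms. For the Marchenko--Pastur spectrum, we extend the symmetric achievability theorem of \cite{HSS} from Gaussian matrices to all incoherent ones (Corollary~\ref{cor:hss}).

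Third, we obtain explicit constants. On the square test problem of \cite{XQP} we reach $0.266\,n^{3/2}$, within a factor $1.09$ of the global optimum. For all Hadamard matrices we raise the classical switching constant $\sqrt{2/\pi}=0.7978\ldots$ \cite{BS,Best} to $0.9309$.

\subsection{Organization}
Section~\ref{sec:pre} defines incoherence. Section~\ref{sec:ref} introduces the relaxation and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} states the guarantees, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\IEEEPARstart{W}{e} write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\sd$ for standard deviation. We set $\sign(0)=1$. The variables $G_0,G_1,\dots$ are independent standard Gaussians. Put $N=n+r$ and
\[
S=\begin{bmatrix}0&A\tp\\ A&0\end{bmatrix},\qquad
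P=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\qquad Q=I-P .
\]
The \emph{block mean} of an $N\times N$ matrix $M$ is $\overline M=n^{-1}\Tr(PM)P+r^{-1}\Tr(QM)Q$. For a possibly random $M$, let
\[
|M|_p=\Big(\frac1N\,\E\sum_{a,c}|M_{ac}|^p\Big)^{1/p}.
\]
A sequence of matrices is \emph{bounded} if its spectral norms are bounded by a deterministic constant. It is \emph{diffuse} if it is bounded and $|M|_4\to0$. Each row of $M$ has norm at most $\|M\|$, so a bounded sequence is diffuse if its entries tend to zero uniformly, or if $|M|_2\to0$.

\begin{definition}\label{def:inc}
A bounded sequence of matrices $A$, with $n\to\infty$, has \emph{spectrum} $(\alpha,s)$ if $r/n\to\alpha\in(0,\infty)$ and the empirical law of the eigenvalues of $(A\tp A)^{1/2}$ converges to the law of a random variable $s$ with $\E s^2>0$. It is \emph{incoherent} if $S^k-\overline{S^k}$ is diffuse for every $k\ge1$.
\end{definition}

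Since $A$ has rank at most $r$, we have $\Pr(s>0)\le\alpha$. The following sequences are incoherent.
\begin{itemize}
\item Orthogonal matrices whose largest entry tends to zero, since $S^2=I$. These include all normalized Hadamard matrices.
\item Matrices with $AA\tp=I$ for which the entries of $A$ and of $A\tp A-\alpha I$ tend to zero uniformly, since $S^3=S$.
\item In probability, matrices $n^{-1/2}(a_{ij})$ with i.i.d.\ entries of mean zero, variance one and finite fourth moment. For bounded $a_{ij}$, the usual path count shows that the entries of $S^k-\overline{S^k}$ are $O(n^{-1/2})$ in $L^4$. Truncation in spectral norm gives the general case \cite{BaiS}. Here $s^2$ has the Marchenko--Pastur (MP) law with mean $\alpha$.
\item Any sequence $A+E$ with $A$ incoherent, $E$ bounded and $\|E\|_F^2=o(n)$.
\end{itemize}
Unless stated otherwise, $A$ is deterministic and the entries of $b$ are i.i.d.\ with a fixed law of finite variance. The case $b=0$ is included.

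\section{Reformulation}\label{sec:ref}
\IEEEPARstart{I}{n} the lifted model of \cite{XQP}, the loss depends only on the first row of the matrix variable. Without the rank-one penalty, that model is therefore the box relaxation. We lift the pair $(x,Ax)$ instead, one step at a time. For a polynomial $p=\omega_1+\omega_2$, with $\omega_1$ even and $\omega_2$ odd, the matrix
\begin{equation}\label{eq:K}
K=(I+S)P\,p(S)
\end{equation}
has range in the graph $\{(x,Ax)\}$. Since $Pp(S)^2P=(\omega_1^2+\omega_2^2)(S)P$, the coefficients of the block means converge as follows:
\begin{equation}\label{eq:means}
\overline K\to\E[\omega_1]\,P+\frac{\E[s\omega_2]}{\alpha}\,Q,\qquad
\overline{KK\tp}\to\E[\omega_1^2+\omega_2^2]\,P+\frac{\E[s^2(\omega_1^2+\omega_2^2)]}{\alpha}\,Q .
\end{equation}
Here and below $\omega_1,\omega_2$ are evaluated at $s$. These four numbers define our relaxation.

\begin{definition}\label{def:plan}
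A pair $(\sigma,\tau)$ of square-integrable random variables is \emph{feasible} for $(\alpha,s)$ if there are $\omega_1,\omega_2\in L^2(s)$ with $\omega_2(0)=0$ such that
\begin{equation}\label{eq:feas}
\begin{aligned}
\E\sigma^2&=\E[\omega_1^2+\omega_2^2], & \sd(\sigma)&\le\E[\omega_1],\\
\alpha\,\E\tau^2&=\E[s^2(\omega_1^2+\omega_2^2)],\qquad & \alpha\sd(\tau)&\le\E[s\omega_2].
\end{aligned}
\end{equation}
A \emph{plan} consists of an integer $T$, a variable $\beta(G_0)$ with the law of $b_i$, and feasible pairs $(\sigma_t,\tau_t)$, $1\le t\le T$, that are functions of $(G_0,\dots,G_{t-1})$. Its endpoints are
\[
X=\sum_{t=1}^T\sigma_tG_t,\qquad Z=\sum_{t=1}^T\tau_tG_t-\beta(G_0).
\]
\end{definition}

The variable $X$ models a coordinate of $x$, and $Z$ models a residual. Only their separate laws matter. Since $G_0$ can encode countably many independent variables, a plan may use additional independent randomness at every step. We define
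\begin{equation}\label{eq:V}
\V_\rho=\inf_{\text{plans}}\E\big[\ell(Z)+\rho(|X|-1)^2\big],\qquad \V=\sup_{\rho>0}\V_\rho .
\end{equation}
The corresponding penalized form of \eqref{eq:ori} is
\[
F_\rho(x)=\frac1r f(Ax-b)+\frac\rho n\|x-\sign(x)\|^2 .
\]
For the MP law, the constraints \eqref{eq:feas} reduce to one inequality.

\begin{proposition}\label{prop:mp}
Let $s^2$ have the MP law with mean $\alpha$, and let $\E\sigma^2=1$. Consider the condition
\begin{equation}\label{eq:budget}
\alpha\,\E(\tau-1)^2\le(\E\sigma)^2 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:budget} holds and $\alpha(\E\tau-1)^2<1$, then $(\sigma,\tau)$ is feasible.
\item[(ii)] If $(\sigma,\tau)$ is feasible and $\E\tau\ge0$, then \eqref{eq:budget} holds.
\end{enumerate}
\end{proposition}
Inequality \eqref{eq:budget} is the budget constraint of \cite[Definition 1.1]{HSS}.

\section{Algorithmic Framework}\label{sec:alg}
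\IEEEPARstart{W}{e} describe the algorithm for general factors $K_t$, which need not have the form \eqref{eq:K}.

\begin{definition}\label{def:sched}
A \emph{schedule} gives, for $1\le t\le T$, a deterministic matrix $K_t\in\R^{N\times N}$, diagonal matrices $\kappa_t$ and $m_t$, and $C^2$ functions $h_{t,a}:\R^t\to\R$, $1\le a\le N$. It is \emph{$(\Lambda,\mu)$-regular} if the following hold.
\begin{enumerate}
\item[(i)] The norms of $K_t,\kappa_t,m_t,m_t^{-1}$ are at most $\Lambda$. Each $h_{t,a}$ and its first and second partial derivatives are bounded by $\Lambda$.
\item[(ii)] Each $h_{t,a}(G_0,\dots,G_{t-1})$ has mean zero and variance one.
\item[(iii)] $|K_t-\kappa_t|_4\le\mu$ and $|K_tK_t\tp-\kappa_t^2-m_t^2|_4\le\mu$.
\end{enumerate}
The \emph{target} of coordinate $a$ is
\[
W_a(G_0,\dots,G_T)=\sum_{t=1}^T\big(m_{t,a}+\kappa_{t,a}h_{t,a}(G_0,\dots,G_{t-1})\big)G_t .
\]
\end{definition}

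\begin{algorithm}[H]
\caption{Rounding with diagonal feedback}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Input:} a schedule and an integer $L$. Draw $\zeta_0\sim\mathcal N(0,I_N)$.
\For{$t=1,\dots,T$}
\State Set $H_t=\Diag\big(h_{t,a}(\zeta_{0,a},\dots,\zeta_{t-1,a})\big)_{a\le N}$.
\State Obtain $(u_t,\zeta_t)$ from Algorithm~\ref{alg:inner} with input $(K_t,\kappa_t,m_t,H_t)$.
\EndFor
\State \textbf{Output:} $w=u_1+\dots+u_T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{One step}\label{alg:inner}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,\kappa,m,H$. Draw a fresh $\eta_0\sim\mathcal N(0,I_N)$.
\For{$l=0,\dots,L-1$}
\State Set $y_l=m^{-1}(K-\kappa)\eta_l$ and $\eta_{l+1}=Hy_l$.
\EndFor
\State \textbf{Output:} $u=L^{-1/2}K\sum_{l<L}\eta_l$ and $\zeta=L^{-1/2}\sum_{l<L}y_l$.
\end{algorithmic}
\end{algorithm}

The step $u$ lies in the range of $K$. Summing the identities $K\eta_l=\kappa\eta_l+my_l$ also gives
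\begin{equation}\label{eq:tele}
u=(m+\kappa H)\zeta+L^{-1/2}\kappa(\eta_0-\eta_L).
\end{equation}
Thus each coordinate has nearly its target volatility, provided that the entries of $\zeta$ have conditional variance close to one. This is the point to be proved, since $H$ depends on the matrices used in earlier steps.

For problem \eqref{eq:ori} we use factors of the form \eqref{eq:K}. Then $w=(x,Ax)$, and we return $\sign(x)$. We draw $\zeta_{0,n+i}$ from the law of $G_0$ given $\beta(G_0)=b_i$, so that $\zeta_0$ is still a standard Gaussian vector.

\section{Convergence Analysis}\label{sec:conv}
\IEEEPARstart{F}{ix} $T,\Lambda,L$ and a sequence of $(\Lambda,\mu)$-regular schedules with $\mu\to0$. A \emph{letter of level $t$} is a matrix $\Diag(g_a(\zeta_{0,a},\dots,\zeta_{t,a}))$, where the functions $g_a$ are uniformly bounded in $C^2$ and $\E g_a(G_0,\dots,G_t)=0$. A \emph{word of level $t$} is a product
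\[
B_0D_1B_1\cdots D_kB_k,\qquad k\ge0,
\]
in which the $B_i$ are deterministic and diffuse and the $D_i$ are letters of level $t$. Let $Y_t$ be the covariance of $\zeta_t$ conditional on the earlier steps.

\begin{lemma}\label{lem:words}
For $0\le t\le T$, the matrix $Y_t-I$ and every word of level $t$ are diffuse.
\end{lemma}

The lemma gives the following rounding theorem, whose constants do not depend on the dimension.

\begin{theorem}\label{thm:round}
For all $T$, $\Lambda$ and $\varepsilon>0$ there are $L$ and $\mu>0$ with the following property. For every $(\Lambda,\mu)$-regular schedule, the output of Algorithm~\ref{alg:outer} can be coupled with vectors $G^1,\dots,G^N$, each standard Gaussian in $\R^{T+1}$, so that $G_0^a=\zeta_{0,a}$ and
\[
\frac1N\sum_{a=1}^N\E\big(w_a-W_a(G^a)\big)^2\le\varepsilon .
\]
\end{theorem}

\begin{proposition}\label{prop:sim}
Let $A$ be incoherent with spectrum $(\alpha,s)$. Fix a plan and $\varepsilon>0$. There is a schedule of the form \eqref{eq:K}, with $L$ and all polynomials independent of $n$, such that for large $n$
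\[
\E\sum_{j=1}^n(x_j-X_j)^2+\E\sum_{i=1}^r\big((Ax-b)_i-Z_i\big)^2\le\varepsilon n
\]
under a coupling in which each $X_j$ has the law of $X$ and each $Z_i$ has the law of $Z$.
\end{proposition}

Our main guarantee follows.

\begin{theorem}\label{thm:main}
Let $A$ be incoherent with spectrum $(\alpha,s)$, and let $\varepsilon>0$. With suitable schedules, Algorithm~\ref{alg:outer} achieves
\begin{enumerate}
\item[(i)] $\limsup_n\E F_\rho(x)\le\V_\rho+\varepsilon$, for any given $\rho>0$;
\item[(ii)] $\limsup_n r^{-1}\E f(A\sign(x)-b)\le\V+\varepsilon$.
\end{enumerate}
It uses $O(1)$ multiplications by $A$ and $A\tp$, and $O(n)$ scalar operations, function evaluations and random draws.
\end{theorem}

The implied constants depend on $\varepsilon$ and the limiting data, but not on $n$. For fast transforms the total cost is $O(n\log n)$. Some incoherence is necessary. The identity has the same spectrum as a normalized Hadamard matrix, and for this spectrum $\V\le\sqrt{2/\pi}$ when $\ell=|\cdot|$ and $b=0$. However, $\|x\|_1=n$ for every binary $x$.

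Proposition~\ref{prop:sim} also gives a bound for an arbitrary vector $b$, which may depend on $A$. Running a plan with $\beta=0$ yields $\E f(Ax-b)\le\sum_i\E\ell(Z-b_i)+\varepsilon r$ for large $n$.

We turn to optimality. A \emph{Gaussian walk} is an algorithm with output $x=\sum_{t\le T}U_t\xi_t$, where the $\xi_t$ are fresh standard Gaussian vectors and $T$ and $\|U_t\|$ are bounded independently of $n$. The matrix $U_t$ may be any function of $A$, $b$, $\xi_1,\dots,\xi_{t-1}$ and auxiliary randomness, with no limit on computation. Algorithm~\ref{alg:outer} is a Gaussian walk.

\begin{theorem}\label{thm:lower}
Let $A_0$ have spectrum $(\alpha,s)$. Let $A=O_1A_0O_2$, where $O_1$ and $O_2$ are Haar distributed on $SO(r)$ and $SO(n)$, and $O_1,O_2,b$ are independent. Then $A$ is almost surely incoherent, and every Gaussian walk satisfies
\[
\liminf_n\E F_\rho(x)\ge\V_\rho\qquad\text{for all }\rho>0 .
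\]
\end{theorem}

In particular, a walk with $\E\|x-\sign(x)\|^2\le\delta n$ has normalized expected loss at least $\V_\rho-\rho\delta-O(\sqrt\delta)-o(1)$ at $\sign(x)$. Letting $\delta\to0$ and then $\rho\to\infty$ shows that Theorem~\ref{thm:main}(ii) is sharp for walks that end near the binary set.

For the MP spectrum, a lower bound for another class of algorithms is available. Let $\mathsf B$ be a Brownian motion and let
\[
\mathrm{ALG}(\ell,\alpha)=\inf\E\,\ell\Big(\int_0^1\tau_t\,d\mathsf B_t\Big).
\]
The infimum is over progressively measurable $\sigma_t$ and $\tau_t\ge0$, with initial randomization allowed, such that $|\int_0^1\sigma_t\,d\mathsf B_t|=1$, and $\E\sigma_t^2=1$ and \eqref{eq:budget} hold at all times. Take $A$ with independent $\mathcal N(0,1/n)$ entries. By \cite[Theorems 1.2 and 1.16]{HSS}, the empirical laws of $|(Ax)_i|$ attainable by dimension-free Lipschitz algorithms with nearly binary output form the $2$-Wasserstein closure of the laws of $|\int_0^1\tau_t\,d\mathsf B_t|$. For even $\ell$, no such algorithm therefore improves on $\mathrm{ALG}(\ell,\alpha)$.

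\begin{corollary}\label{cor:hss}
For the MP spectrum and $b=0$, we have $\V\le\mathrm{ALG}(\ell,\alpha)$. Hence, for even $\ell$, the Gaussian algorithmic threshold is attained on every incoherent matrix with this spectrum.
\end{corollary}

\section{Numerical Values}\label{sec:num}
\IEEEPARstart{T}{he} constants below come from one explicit plan. They are proved asymptotic bounds, and we have not optimized them.

\subsection{Performance on absolute value regression}

\begin{corollary}\label{cor:l1}
Let $A$ be square and incoherent with the MP spectrum, and let $\|b\|_1=o(n)$. For large $n$, Algorithm~\ref{alg:outer} finds a binary $\hat x$ with $\E\|A\hat x-b\|_1\le0.266\,n$. If $A$ has independent $\mathcal N(0,1/n)$ entries, the optimal value is at least $0.2443\,n$ with probability tending to one.
\end{corollary}

After division by $\sqrt n$, the square test instances of \cite{XQP} have this form, so the asymptotic approximation ratio is below $1.09$. For comparison, the average DCRA value reported in \cite[Table I]{XQP} at $n=r=2000$ is $2.87\times10^4$, which is $0.321\,n$ in our normalization. That figure is a finite-size measurement, whereas ours is a limit.

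\subsection{Performance on Hadamard matrices}

\begin{corollary}\label{cor:had}
Let
\[
c_*=\frac23+\frac2\pi\Big(\sqrt3-\log(2+\sqrt3)\Big)=0.9309\ldots
\]
For every $\varepsilon>0$ there is $\mu>0$ such that every orthogonal $O\in\R^{n\times n}$ with $\max|O_{ij}|\le\mu$ admits $x,y\in\{-1,1\}^n$ with $y\tp Ox\ge(c_*-\varepsilon)n$. In particular, every Hadamard matrix of order $n$ can be switched to have excess at least $(c_*-o(1))n^{3/2}$.
\end{corollary}

For orthogonal matrices the constant cannot exceed $\sqrt{15}/4=0.968\ldots$. Indeed, a Haar matrix has $\Pr(y\tp Ox\ge cn)=(1-c^2)^{n/2}e^{o(n)}$ for fixed $x,y$, and there are $4^n$ pairs.

\section{Conclusion}\label{sec:conc}
\IEEEPARstart{F}{or} incoherent matrices, the spectrum determines the value of \eqref{eq:ori} that Gaussian walks can guarantee, and boundedly many matrix--vector products attain it. This value need not be the global optimum. When $\ell$ is not even or $b\ne0$, methods with a drift may do better, as the general theory in \cite{HSS} indicates. It remains open whether, for even losses and $b=0$, Theorem~\ref{thm:lower} extends to all Lipschitz algorithms for every spectrum.

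\appendices

\section{Proof of Proposition \ref{prop:mp}}
\begin{IEEEproof}
Let $e_k$, $k\ge0$, be the orthonormal polynomials in $s^2$ for the MP law. With $e_{-1}=0$, their classical recurrence is
\[
s^2e_k=\sqrt\alpha\,e_{k+1}+(1+\alpha-\mathbf 1_{k=0})e_k+\sqrt\alpha\,e_{k-1}.
\]
Weighting the MP law by $s^2/\alpha$ gives the semicircle law with mean $1+\alpha$ and variance $\alpha$. So the functions vanishing at zero have an orthonormal basis $e'_k$, with $e'_0=s/\sqrt\alpha$, which obeys the same recurrence without the indicator. Write $\omega_1=\sum a_ke_k$, $\omega_2=\sum c_ke'_k$ and $\gamma=\sum(a_ka_{k+1}+c_kc_{k+1})$. Then \eqref{eq:feas} becomes
\begin{equation}\label{eq:coef}
\sum_k(a_k^2+c_k^2)=1,\quad \alpha\E\tau^2=1+\alpha+2\sqrt\alpha\,\gamma-a_0^2,\quad \sd(\sigma)\le a_0,\quad \sqrt\alpha\sd(\tau)\le c_0 .
\end{equation}

(i) Put $q=\sqrt\alpha(\E\tau-1)$, so that $|q|<1$. Take
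\[
a_k=q^k\big(1-\alpha\E(\tau-1)^2\big)^{1/2},\qquad c_k=q^k\sqrt\alpha\sd(\tau).
\]
Since $a_0^2+c_0^2=1-q^2$, the first condition of \eqref{eq:coef} holds and $\gamma=q$. The second follows by expanding $\E(\tau-1)^2$. The third is \eqref{eq:budget}, and the fourth is an equality.

(ii) By Cauchy--Schwarz, $\gamma^2\le1-a_0^2-c_0^2$. Hence $\alpha(\E\tau)^2\ge\alpha\E\tau^2-c_0^2\ge(\sqrt\alpha+\gamma)^2$, and so $\alpha\E\tau\ge\alpha+\sqrt\alpha\,\gamma$. It follows that $\alpha\E(\tau-1)^2\le1-a_0^2\le(\E\sigma)^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:words}}
\begin{IEEEproof}
All matrices in this proof are bounded, and $C$ denotes a constant that is uniform along the sequence. Sums and transposes of diffuse matrices are diffuse, and so are their products with bounded diagonal matrices. If $M$ is diffuse and $Y$ is bounded, then
\begin{equation}\label{eq:schur}
|Y\circ M|_2\le|Y|_4|M|_4\to0 .
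\end{equation}
Write $M\equiv M'$ if $M-M'$ is diffuse.

We use induction on $t$. A letter of level $-1$ is taken to be zero, so words of level $-1$ are diffuse. Assume that words of level $t-1$ are diffuse.

\emph{Step 1: $Y_t\equiv I$.} We have $Y_0=I$. For $t\ge1$, drop the index $t$ and put $\Gamma=m^{-1}(K-\kappa)$. By Definition~\ref{def:sched}, both $\Gamma$ and
\[
E:=\Gamma\Gamma\tp-I=m^{-1}\big(KK\tp-\kappa^2-m^2-\kappa(K-\kappa)\tp-(K-\kappa)\kappa\big)m^{-1}
\]
are deterministic and diffuse. The matrices $H$ and $H^2-I$ are letters of level $t-1$. We have $y_l=\Gamma_l\eta_0$ with $\Gamma_l=\Gamma(H\Gamma)^l$. For $l,l'\ge1$,
\begin{align*}
\Gamma_l\Gamma_{l'}\tp&=\Gamma_{l-1}\Gamma_{l'-1}\tp+\Gamma_{l-1}(H^2-I)\Gamma_{l'-1}\tp+\Gamma_{l-1}HEH\Gamma_{l'-1}\tp\equiv\Gamma_{l-1}\Gamma_{l'-1}\tp,\\
\Gamma_l\Gamma_0\tp&=\Gamma_{l-1}H+\Gamma_{l-1}HE\equiv0 .
\end{align*}
Each discarded term is a word of level $t-1$, or such a word times $H$. Since $\Gamma_0\Gamma_0\tp\equiv I$, we get
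\begin{equation}\label{eq:orth}
\Gamma_l\Gamma_{l'}\tp\equiv\mathbf 1_{l=l'}I .
\end{equation}
Therefore $Y_t=L^{-1}\sum_{l,l'<L}\Gamma_l\Gamma_{l'}\tp\equiv I$.

\emph{Step 2: words of level $t$.} Write $Y=Y_t$. Conditionally on the earlier steps, realize $\zeta_t=\zeta(1)$, where $\zeta(\theta)$ is a Brownian motion with covariance $\theta Y$. For a letter $D$ with functions $g_a$, define
\[
\tilde g_a(\theta,y)=\E_G\,g_a\big(\zeta_{0,a},\dots,\zeta_{t-1,a},\,y+\sqrt{1-\theta}\,G\big),\qquad
D(\theta)=\Diag\big(\tilde g_a(\theta,\zeta_a(\theta))\big),
\]
where $G$ is an independent standard Gaussian. Then $D(1)=D$, and $D(0)$ is a letter of level $t-1$. Let $D'$ and $D''$ be the bounded diagonal matrices formed from $\partial_y\tilde g_a$ and $\partial_y^2\tilde g_a$. The heat equation and It\^o's formula give
\[
dD=D'\Diag(d\zeta)+\tfrac12D''\big(I\circ(Y-I)\big)\,d\theta .
\]

Let $M(\theta)=B_0D_1(\theta)B_1\cdots D_k(\theta)B_k$. We show by induction on $k$ that $\sup_\theta|M(\theta)|_4\to0$. This is clear for $k=0$. For $k\ge1$, let $M^{<p}$, $M^{>p}$ and $M^{pq}$ be the parts of $M$ before $D_p$, after $D_p$, and strictly between $D_p$ and $D_q$. All three are shorter words. The product rule gives
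\[
dM=\sum_pM^{<p}D_p'\Diag(d\zeta)M^{>p}+R\,d\theta,
\]
where
\[
R=\frac12\sum_pM^{<p}D_p''\big(I\circ(Y-I)\big)M^{>p}+\sum_{p<q}M^{<p}D_p'\big(Y\circ M^{pq}\big)D_q'M^{>q}.
\]
Multiplication by a bounded matrix increases $|\cdot|_2$ by at most a constant factor. So Step~1, the induction on $k$ and \eqref{eq:schur} give $\sup_\theta|R|_2\to0$. Since $Y$ is bounded, the quadratic variation of an entry satisfies
\[
\frac{d\langle M_{ac}\rangle}{d\theta}\le C\sum_p\sum_j(M^{<p}_{aj})^2(M^{>p}_{jc})^2 .
\]
We apply It\^o's formula to $\sum M_{ac}^4$ and take expectations:
\begin{align*}
\frac{d}{d\theta}|M|_4^4
&\le C|R|_2+\frac CN\sum_p\E\big\langle M\circ M,\ (M^{<p}\circ M^{<p})(M^{>p}\circ M^{>p})\big\rangle\\
&\le C|R|_2+C\sum_p|M|_4^2\,|M^{<p}|_4^2 .
\end{align*}
The last line uses Cauchy--Schwarz for the trace inner product and Schur's inequality $\|X\circ X\|\le\|X\|^2$. The right side tends to zero uniformly in $\theta$. Finally, $M(0)$ is a word of level $t-1$, so $|M(0)|_4\to0$. This completes both inductions.
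\end{IEEEproof}

\section{Proof of Theorem \ref{thm:round}}
\begin{IEEEproof}
Choose $L$ with $T\Lambda(1+\Lambda)/\sqrt L<\sqrt\varepsilon$. If no $\mu$ works, there is a sequence of counterexamples with $\mu\to0$, and Lemma~\ref{lem:words} applies to it.

Given the earlier steps, $\zeta_{t,a}$ is centered Gaussian with variance $(Y_t)_{aa}$. Put $G^a_t=\zeta_{t,a}/\sqrt{(Y_t)_{aa}}$, using an independent standard Gaussian when the variance is zero. Then $G^a_t$ is standard Gaussian and independent of the earlier steps. So $G^a$ is standard Gaussian, and $G^a_0=\zeta_{0,a}$. By Lemma~\ref{lem:words} and \eqref{eq:schur},
\[
\frac1N\sum_a\E(\zeta_{t,a}-G^a_t)^2\le|I\circ(Y_t-I)|_2^2\to0 .
\]
The functions $h_{t,a}$ are bounded and Lipschitz, and $G^a_t$ is independent of their arguments. Hence the vector $\sum_t(m_t+\kappa_tH_t)\zeta_t$ differs from $(W_a(G^a))_a$ by $o(\sqrt N)$ in $L^2$.

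By \eqref{eq:orth}, each call of Algorithm~\ref{alg:inner} has $\E\|\eta_L\|^2\le\Lambda^2\E\|y_{L-1}\|^2=\Lambda^2N(1+o(1))$. So the last terms of \eqref{eq:tele}, summed over $t$, have $L^2$ norm at most $(T\Lambda(1+\Lambda)/\sqrt L+o(1))\sqrt N$. The claimed bound therefore holds far enough along the sequence, a contradiction.
\end{IEEEproof}

\section{Proofs of Proposition \ref{prop:sim} and Theorem \ref{thm:main}}
\begin{IEEEproof}[Proof of Proposition \ref{prop:sim}]
Fix a step of the plan, with functions $\omega_1,\omega_2$, and put
\begin{equation}\label{eq:km}
\kappa^x=\E\omega_1,\quad \kappa^z=\frac{\E[s\omega_2]}\alpha,\quad
(m^x)^2=\E[\omega_1^2+\omega_2^2]-(\kappa^x)^2,\quad
(m^z)^2=\frac{\E[s^2(\omega_1^2+\omega_2^2)]}\alpha-(\kappa^z)^2 .
\end{equation}
Cauchy--Schwarz and $\Pr(s>0)\le\alpha$ give
\begin{equation}\label{eq:mpos}
(m^x)^2\ge\E\omega_2^2,\qquad (m^z)^2\ge\E[s^2\omega_1^2]/\alpha ,
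\end{equation}
and we take $m^x,m^z\ge0$. By \eqref{eq:feas}, $m^x\le|\E\sigma_t|$ and $m^z\le|\E\tau_t|$.

We first turn these two inequalities into equalities. Take independent random signs $\epsilon_t$ with $\E\epsilon_t\,\E\sigma_t=m^x$, and replace $\sigma_t$ by $\epsilon_t\sigma_t(G_0,\epsilon_1G_1,\dots,\epsilon_{t-1}G_{t-1})$. This preserves $\E\sigma_t^2$ and the law of $X$. Treat $\tau_t$ in the same way, and encode the signs in $G_0$. We then have
\[
\sigma_t=m^x+\kappa^xh^x,\qquad\tau_t=m^z+\kappa^zh^z,
\]
where $h^x$ and $h^z$ have mean zero and variance one. If a coefficient $\kappa$ is zero, any such $h$ may be used.

Next, approximate $h^x$ and $h^z$ in $L^2$ by functions bounded in $C^2$, again with mean zero and variance one. Since $s$ is bounded and nonnegative and $\omega_2(0)=0$, we can approximate $\omega_1$ by an even polynomial and $\omega_2$ by an odd one in $L^2(s)$. We choose them so that the right sides of \eqref{eq:mpos} are positive, and recompute \eqref{eq:km}. These changes move $X$ and $Z$ by arbitrarily little in $L^2$.

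Define $K_t$ by \eqref{eq:K}. Put $\kappa_t=\kappa^xP+\kappa^zQ$ and $m_t=m^xP+m^zQ$, and use $h^x$ on the first block and $h^z$ on the second. Every block of $K_t$ and of $K_tK_t\tp$ is a block of a fixed polynomial in $S$. By incoherence and \eqref{eq:means}, the schedule is $(\Lambda,\mu)$-regular with $\Lambda$ fixed and $\mu\to0$. Theorem~\ref{thm:round} now gives the result, because $b_i=\beta(\zeta_{0,n+i})=\beta(G_0^{n+i})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For (i), apply Proposition~\ref{prop:sim} to a nearly optimal plan in \eqref{eq:V}. For (ii), note that
\[
\frac1rf(A\sign(x)-b)\le\frac1rf(Ax-b)+\frac{L_\ell\|A\|}{\sqrt r}\|x-\sign(x)\|\le F_\rho(x)+\frac{L_\ell^2\|A\|^2n}{4\rho r}.
\]
Take $\rho$ large and use $\V_\rho\le\V$. The operation count holds because $T$, $L$ and the polynomials do not depend on $n$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}
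\begin{IEEEproof}
We use the following concentration inequality \cite[Theorem 5.17]{Meckes}. If $\varphi$ is $\lambda$-Lipschitz on $SO(r)\times SO(n)$ in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr(|\varphi-\E\varphi|>\delta)\le2\exp\big(-c\min(n,r)\delta^2/\lambda^2\big)
\end{equation}
for an absolute constant $c>0$ and $n,r\ge3$. Each entry of $S^k$ is $O(1)$-Lipschitz, and $\E S^k=\overline{S^k}$ by invariance. A union bound and the Borel--Cantelli lemma give incoherence.

\emph{Step 1: uniform freeness.} Let $\mathcal A$ be the algebra of fixed polynomials in $S,P,Q$. Let $\mathcal A^\circ$ consist of its elements whose block means tend to zero; these are diffuse. Let $\mathcal D^\circ$ consist of the bounded diagonal sequences with block mean zero. Fix $B_0,\dots,B_k\in\mathcal A^\circ$. We claim that, in probability,
\begin{equation}\label{eq:free}
\sup\ \frac1n\big|\Tr(D_0B_0D_1B_1\cdots D_kB_k)\big|\to0 ,
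\end{equation}
where the supremum is over diagonal $D_i$ of norm at most one with $\overline{D_i}=0$ for $i\ge1$.

First take a deterministic sequence of such tuples. We show that the expected normalized trace tends to zero. Passing to a subsequence, assume that the joint empirical law of the diagonal entries converges on each block. By invariance, the expectation is unchanged when these entries are permuted jointly within a block. It is also Lipschitz in the $D_i$ for the norm $|\cdot|_2$. We may therefore replace the entries by i.i.d.\ samples from the limiting laws, with error $o(1)$. Write the samples as functions of independent Gaussians, and approximate them in $L^2$ by functions bounded in $C^2$, of absolute value at most two and centered for $i\ge1$. Conditionally on $A$, Lemma~\ref{lem:words} at level $0$ shows that $B_0D_1\cdots B_k$ is diffuse. By \eqref{eq:schur} with $Y=I$, its trace against $D_0$ is $o(n)$ in expectation.

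The normalized trace is $O(n^{-1/2})$-Lipschitz in $(O_1,O_2)$. By \eqref{eq:conc}, a deviation of fixed size has probability $e^{-\Omega(n^2)}$. The tuples have a net of any fixed precision in spectral norm with $e^{O(n)}$ points. A union bound proves \eqref{eq:free}.

\emph{Step 2: every step is feasible.} Fix a deterministic sequence $A$ satisfying all the limits \eqref{eq:free}. Let $Y\succeq0$ be bounded, with range in the graph of $A$. Suppose that the empirical laws of $v_a=\sqrt{Y_{aa}}$ on the two blocks converge to the laws of $\sigma$ and $\tau$. We show that $(\sigma,\tau)$ is feasible.

Let $\mathcal M$ be the algebra generated by $\mathcal A$ and the bounded diagonal sequences. Let $\mathcal H$ be its Hilbert space completion, modulo null vectors, for $\langle M,M'\rangle=\lim n^{-1}\Tr(M\tp M')$. Limits are taken along a fixed nonprincipal ultrafilter. The algebra acts on $\mathcal H$ by left multiplication. The form $\lim n^{-1}\Tr(M\tp M'Y)$ is bounded and positive. It is represented by a positive operator $\Theta$ that commutes with this action. So the vector $\psi=\Theta^{1/2}I$ satisfies
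\begin{equation}\label{eq:state}
\langle M\psi,\psi\rangle=\lim n^{-1}\Tr(MY)\qquad(M\in\mathcal M).
\end{equation}
Put $u=P\psi$. Since $(Q-SP)Y=0$, we have $Q\psi=Su$. Also $\|u\|^2=\E\sigma^2$ and $\|Su\|^2=\alpha\E\tau^2$.

Call a nonempty product \emph{reduced} if its factors alternate between $\mathcal A^\circ$ and $\mathcal D^\circ$. Let $\mathcal H_A$ and $\mathcal H_D$ be the closed spans of the reduced products that begin in $\mathcal A^\circ$ and in $\mathcal D^\circ$, respectively. Let $\mathcal H_0=\operatorname{span}\{P,Q\}$. Subtracting block means from factors shows that these three spaces span $\mathcal H$. They are invariant under $P$ and $Q$, and they are mutually orthogonal by \eqref{eq:free}. Moreover,
\begin{equation}\label{eq:first}
\mathcal D^\circ(\mathcal H_0\oplus\mathcal H_A)\subset\mathcal H_D,\qquad
\mathcal A^\circ(\mathcal H_0\oplus\mathcal H_D)\subset\mathcal H_A .
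\end{equation}

Let $\chi\in P\mathcal H_A$ be a unit vector and let $D=\Diag(v_a+\delta)$ with $\delta>0$. By \eqref{eq:first}, $\langle D\chi,\chi\rangle=\E\sigma+\delta$. Cauchy--Schwarz and \eqref{eq:state} give
\[
\langle u,\chi\rangle^2\le\langle D^{-1}u,u\rangle\langle D\chi,\chi\rangle\le\E\sigma\,(\E\sigma+\delta).
\]
So the component of $u$ in $\mathcal H_A$ has squared norm at most $(\E\sigma)^2$. In the same way, the component of $Su$ in $\mathcal H_A$ has squared norm at most $\alpha(\E\tau)^2$. Hence there are unit vectors $\chi_1=P\chi_1$ and $\chi_2=Q\chi_2$ in $\mathcal H_0\oplus\mathcal H_D$ with
\[
\langle u,\chi_1\rangle\ge\sd(\sigma),\qquad\langle Su,\chi_2\rangle\ge\sqrt\alpha\sd(\tau).
\]

For an even polynomial $p_1$ and an odd polynomial $p_2$, define
\[
J(p_1,p_2)=p_1(S)\chi_1+\sqrt\alpha\,p_2(S)\chi_2 .
\]
By \eqref{eq:first}, an element of $\mathcal A$ may be replaced by its block mean in inner products between vectors of $\mathcal H_0\oplus\mathcal H_D$. Thus $\|J(p_1,p_2)\|^2=\E[p_1^2+p_2^2]$. So $J$ extends to an isometry on pairs of functions in $L^2(s)$ whose second member vanishes at zero. It intertwines multiplication by $s^2$ with $S^2$. The pair $(\omega_1,\omega_2)=J^*u$ satisfies
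\[
\E\omega_1=\langle u,\chi_1\rangle\ge\sd(\sigma),\qquad
\E[s\omega_2]=\sqrt\alpha\,\langle Su,\chi_2\rangle\ge\alpha\sd(\tau).
\]
By \eqref{eq:state} and the boundedness of $Y$, the spectral measure of $|S|$ at $u$ has a bounded density $\omega^2$ with respect to the law of $s$. The range of $J$ reduces $S^2$, so $\omega^2\ge\omega_1^2+\omega_2^2$. Replace $\omega_1$ by $(\omega^2-\omega_2^2)^{1/2}$, which does not decrease its mean. All of \eqref{eq:feas} now holds.

\emph{Step 3: passage to a plan.} Put $u_t=(U_t\xi_t,AU_t\xi_t)$, and let $v_{t,a}$ be the conditional standard deviation of $u_{t,a}$ given the past. Attach to coordinate $a$ the record $(v_{1,a},u_{1,a},\dots,v_{T,a},u_{T,a})$, preceded by $b_i$ if $a=n+i$. Let $\varphi$ be a bounded Lipschitz function of the record up to time $t$. Given the past, its average over a block is an $O(n^{-1/2})$-Lipschitz function of $\xi_t$. By Gaussian concentration, this average is within $o(1)$, in probability, of the block average of $\E_G\,\varphi(\dots,v_{t,a},v_{t,a}G)$.

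Suppose that $\Pr(F_\rho(x)<\V_\rho-\varepsilon)$ does not tend to zero. By a diagonal argument, we can select outcomes in this event along a subsequence such that:
\begin{itemize}
\item all limits \eqref{eq:free} hold;
\item the errors above tend to zero for a countable determining family of functions $\varphi$;
\item the empirical law of $b$ converges to the law of $b_i$, together with its first absolute moment;
\item the empirical fourth moments of the $u_t$ stay bounded.
\end{itemize}
The last property follows from Markov's inequality. Along a further subsequence, the empirical laws of the records converge on both blocks. The limits have the form $(\sigma_t,\sigma_tG_t)_t$ and $(\beta,(\tau_t,\tau_tG_t)_t)$, where each $G_t$ is independent of the preceding entries. Each pair $(\sigma_t,\tau_t)$ is feasible by Step~2, so the limits are realized by a plan. By the moment bounds, $F_\rho(x)$ converges to the cost of this plan, which is at least $\V_\rho$. This is a contradiction.

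Thus $F_\rho(x)\ge\V_\rho-\varepsilon$ with probability tending to one. The negative part of $F_\rho(x)$ is bounded in $L^2$, so the bound passes to expectations.
\end{IEEEproof}

\section{Proofs of the Corollaries}
For a random variable $\sigma$, write $\|\sigma\|_2=(\E\sigma^2)^{1/2}$. Feasibility is preserved when $\sigma$ and $\tau$ are multiplied by a common nonnegative constant. So, for the MP law and $0<\delta<1$, Proposition~\ref{prop:mp}(i) shows that $(\sigma,\tau)$ is feasible whenever
\begin{equation}\label{eq:slack}
\sqrt\alpha\,\big\|\tau-\|\sigma\|_2\big\|_2\le(1-\delta)|\E\sigma| .
\end{equation}

\begin{IEEEproof}[Proof of Corollary \ref{cor:hss}]
Approximate admissible controls in $L^2(dt\times\Pr)$ by adapted step processes. On each step, shrink $\tau$ towards the constant $\|\sigma\|_2$ until \eqref{eq:slack} holds. The $L^2$ size of this correction is
\[
\big(\big\|\tau-\|\sigma\|_2\big\|_2-(1-\delta)|\E\sigma|/\sqrt\alpha\big)_+ .
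\]
This expression is Lipschitz in $(\sigma,\tau)\in L^2\times L^2$, and it is at most $\delta/\sqrt\alpha$ for the original controls. After scaling by the square roots of the step lengths, we obtain plans whose endpoints converge in $L^2$ to the two stochastic integrals. Hence $\V_\rho\le\mathrm{ALG}(\ell,\alpha)$ for every $\rho$.
\end{IEEEproof}

The remaining proofs use the martingale representation
\[
\sign(\mathsf B_1)=\int_0^1\sigma_t\,d\mathsf B_t,\qquad
\sigma_t=\sqrt{\frac2{\pi(1-t)}}\exp\Big(-\frac{\mathsf B_t^2}{2(1-t)}\Big).
\]
Gaussian integration gives
\begin{equation}\label{eq:kriv}
\E\sigma_t=\sqrt{2/\pi},\qquad\E\sigma_t^2=\frac2{\pi\sqrt{1-t^2}} .
\end{equation}
The left Riemann sums of the integral converge in $L^2$. We pair them with deterministic $\tau_t$, so that $Z$ is Gaussian with variance tending to $v=\int_0^1\tau_t^2\,dt$.

\begin{IEEEproof}[Proof of Corollary \ref{cor:l1}]
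Replacing $b$ by zero changes the objective by $o(n)$. Take $\tau_t=\|\sigma_t\|_2-(1-\delta)\E\sigma_t$, which satisfies \eqref{eq:slack} with $\alpha=1$, and let $\delta\to0$. By \eqref{eq:kriv},
\[
v=\frac2\pi\int_0^1\big((1-t^2)^{-1/4}-1\big)^2dt=1+\frac2\pi-\frac{2\,\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}<0.11111 .
\]
So $\V\le\sqrt{2v/\pi}<0.266$, and Theorem~\ref{thm:main} applies.

For Gaussian $A$, a union bound and Markov's inequality give
\[
\Pr\Big(\min_{x\in\{-1,1\}^n}\|Ax\|_1\le cn\Big)\le\big(2e^{\lambda c}\,\E e^{-\lambda|G_0|}\big)^n .
\]
At $\lambda=3.6$ we have $\E e^{-\lambda|G_0|}=2e^{\lambda^2/2}\Pr(G_0>\lambda)<0.20747$. The base is then less than one for $c=0.24431$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:had}]
It suffices to treat a sequence with $\max|O_{ij}|\to0$. Choose an orthogonal $R$ such that the entries of $R$ and $RO$ tend to zero uniformly; a Haar matrix has this property with high probability. Put $A=2^{-1/2}R\,[\,O,\ -I\,]\in\R^{n\times2n}$. Then $AA\tp=I$, and the entries of $A$ and $A\tp A-\frac12I$ tend to zero uniformly. So $A$ is incoherent, with $\alpha=1/2$ and $s$ uniform on $\{0,1\}$. For binary $x$ and $y$,
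\[
\|A(x,y)\|^2=\tfrac12\|Ox-y\|^2=n-y\tp Ox .
\]

For $\sigma\ge0$, the constant $\tau=(\sd(\sigma)-\E\sigma)_+$ makes $(\sigma,\tau)$ feasible. To see this, take $\omega_2=0$, $\omega_1(1)=\tau$ and $\omega_1(0)=(2\E\sigma^2-\tau^2)^{1/2}$. Both equalities in \eqref{eq:feas} hold. If $\tau>0$, then $\E\omega_1=\sd(\sigma)$. If $\tau=0$, then $\E\omega_1=\|\sigma\|_2/\sqrt2\ge\sd(\sigma)$.

By \eqref{eq:kriv}, $\tau_t>0$ exactly when $t>\sqrt3/2$. The substitution $q=\sqrt{1-t^2}$ gives
\[
v=\int_{\sqrt3/2}^1\big(\E\sigma_t^2-2\sd(\sigma_t)\,\E\sigma_t\big)dt
=\frac13-\frac4\pi\int_0^{1/2}\sqrt{\frac q{1+q}}\,dq=1-c_* .
\]
Apply Proposition~\ref{prop:sim} with $b=0$ and take signs. Since $\|A\|=1$, we obtain binary $(x,y)$ with $\E\|A(x,y)\|^2\le(1-c_*+\varepsilon)n$ for large $n$.
\end{IEEEproof}

\end{document}
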